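# LOTT: Near-Optimal GCN Training via Lazy Updates on Thinned Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy updates make training Graph Convolution Networks (GCNs) cheaper, but their guarantees lag behind those of gradient descent. The IGLU method reaches squared gradient norm $O(T^{-2/3})$ after $T$ full-batch steps, or $O(T^{-1/2})$ after $T$ mini-batch steps, and refreshes its caches with passes over the whole graph. We give a lazy method, LOTT, that attains the rate $O(1/T)$ without any such pass. For bounded GCNs with analytic activation and loss, it finds an $\epsilon$-stationary point with total work $\epsilon^{-2-o(1)}$, independently of the size of the graph. If both functions are entire, as with GELU and the squared loss, the work is $\tilde O(\epsilon^{-2})$ and is polynomial in all widths. These bounds improve on the $\epsilon^{-3}$ cost of variance reduction, even for networks without aggregation. A lower bound shows that the exponent 2 is optimal.

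## 1 Introduction

A GCN computes the embedding of a node from those of its neighbors. An exact gradient for one node therefore involves a neighborhood that grows exponentially with depth. Sampling this neighborhood biases the gradient, and so does reusing old computations.

Narayanan et al. (2022) analyze the second option. Their IGLU method caches back-propagated gradients and refreshes them periodically. Under smoothness and boundedness assumptions, they prove $\|\nabla\mathcal L\|^2=O(T^{-2/3})$ with full batches and $O(T^{-1/2})$ with mini-batches. The table converts these rates into the cost of reaching $\|\nabla\mathcal L\|\le\epsilon$ and compares them with other methods.

| Method | Cost |
|---|---|
| IGLU, full batch | $O(\epsilon^{-3})$ graph passes |
| IGLU, mini-batch | $O(\epsilon^{-4})$ steps and $O(\epsilon^{-3})$ graph passes |
| Gradient descent | $O(\epsilon^{-2})$ graph passes |
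| Multilevel SGD (Şen et al., 2026) | $O(\epsilon^{-4})$ sampled paths |
| SPIDER (Fang et al., 2018), no aggregation | $O(\epsilon^{-3})$ sample gradients |
| **LOTT, analytic networks** | $\epsilon^{-2-o(1)}$ operations in total |
| **LOTT, entire networks** | $\tilde O(\epsilon^{-2})$ operations in total |
| **Lower bound** | $\Omega(\epsilon^{-2})$ labels read |

**Our Contributions**: We show that the full-gradient rate $O(1/T)$ is attainable at an amortized cost per step that is subpolynomial in $T$, and polylogarithmic for entire networks. All preprocessing is counted. A whole training run then has the same cost exponent as a single Monte Carlo estimate of the gradient.

For general analytic networks, the $o(1)$ term depends on the input dimension. We also prove a bound with exponent strictly below 3 that is polynomial in every dimension.

These results concern a new algorithm and the classical GCN layer. They require analyticity, which is stronger than IGLU's smoothness assumption. Both smooth activations named in that paper, sigmoid and GELU, are analytic.

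## 2 Related Works

**Sampling and Caching in GCNs**: GraphSAGE (Hamilton et al., 2017) samples computation trees. Sato et al. (2019) show that such sampling approximates gradients at a cost independent of the graph size. Among caching methods, VR-GCN (Chen et al., 2018) has rate $O(T^{-1/2})$ and LMC (Shi et al., 2023) needs $O(\epsilon^{-6})$ iterations. Cong et al. (2021) obtain $O(1/T)$ in iterations, using snapshots computed with the full adjacency matrix. Gupta et al. (2024) compress collections of computation trees for dataset distillation.

**Nested and Variance-Reduced Optimization**: A GCN loss is a nested conditional expectation. For such objectives, Şen et al. (2026) estimate one gradient from $O(\epsilon^{-2})$ sampled paths and find a stationary point from $O(\epsilon^{-4})$. With one level of nesting, He and Kasiviswanathan (2023) reach $O(\epsilon^{-3.5})$ using extrapolation of fixed order. Without nesting, SPIDER costs $O(\min\{N+\sqrt N\epsilon^{-2},\epsilon^{-3}\})$ on $N$ examples. The exponent 3 is optimal for dimension-free stochastic gradient methods (Arjevani et al., 2023). That lower bound does not apply to LOTT, which inspects the data and allows polynomial dependence on the width.

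**Coresets**: Karnin and Liberty (2019) prove that analytic functions of an inner product admit coresets of size $O(\sqrt d/\epsilon)$ within a suitable radius. Kernel thinning (Dwivedi and Mackey, 2021) builds coresets using a version of the self-balancing walk of Alweiss et al. (2021). Shetty et al. (2022) make it run in near-linear time, and Chen et al. (2026) apply it to particle methods.

**LOTT in Context of Related Work**: We borrow the following tools.

- The dyadic refresh schedule is that of Ishikawa (2023), who assumes a decomposition with decaying Lipschitz constants.
- Algorithm 2 and its analysis follow the thinning papers above.
- Our kernel adds aggregation to the recursive kernel of Zhang et al. (2016).
- Extrapolation in the inner sample size appears in Lemaire and Pagès (2017). Spacing its nodes to keep the weights small is an idea of Low et al. (2019).
- Compression by exact moment matching is the recombination technique of Litterer and Lyons (2012).

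Our contribution is to prove that the gradient of a deep GCN has the decomposition that lazy updates need, and that it can be built within the optimal budget.

## 3 LOTT: Lazy Updates On Thinned Trees

**Problem Statement**: The graph has $N$ nodes and a nonnegative normalized adjacency matrix $A$ with row sums $a_i>0$. Write $\mathsf Af(i)=\sum_jA_{ij}f(j)$. Node $i$ has features $x_i^0\in\mathbb R^{d_0}$ and a label vector $y_i\in\mathbb R^{C'}$. For $K\ge1$ and parameters $\theta=(W^1,\dots,W^{K+1})\in\mathbb R^p$, define
$$
x^k=\sigma\big((W^k)^\top\mathsf Ax^{k-1}\big)\in\mathbb R^{d_k},\qquad 
\ell(\theta;i)=\big\langle y_i,\phi\big((W^{K+1})^\top x_i^K\big)\big\rangle,\qquad 
\mathcal L=\frac1N\sum_i\ell(\cdot\,;i).\tag{1}
$$
The activation $\sigma:\mathbb R\to\mathbb R$ and the map $\phi:\mathbb R^C\to\mathbb R^{C'}$ are real analytic. This covers sigmoid, tanh, softplus, SiLU and GELU activations. Cross-entropy is the case $\phi=-\log\operatorname{softmax}$. The squared loss with target $u$ is the case $\phi(z)=(\frac12z^\top z,z,1)$ and $y=(1,-u,\frac12u^\top u)$. We call the network *entire* if $\sigma$ and $\phi$ are entire functions.

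Let $d=\max_kd_k$ and $\|\theta\|_{\rm op}=\max_k\|W^k\|_{\rm op}$. Unmarked norms are Euclidean for vectors and operator norms for linear maps. For some $B\ge1$ we assume
$$a_i,\quad\|x_i^0\|,\quad\|y_i\|,\quad\sqrt d\,|\sigma(0)|\ \le\ B .$$
The last condition is vacuous for tanh, SiLU and GELU.

IGLU's analysis assumes that the parameters stay bounded. We enforce this by projecting onto a closed convex set $\Theta\subseteq\mathcal B:=\{\|\theta\|_{\rm op}\le B\}$ that contains the initial point $\theta^0$. Let $\operatorname{gap}(\theta)$ be the distance from $-\nabla\mathcal L(\theta)$ to the normal cone of $\Theta$ at $\theta$. At interior points it equals $\|\nabla\mathcal L(\theta)\|$. An *$\epsilon$-solution* is a point $\theta\in\Theta$ with
$$\operatorname{gap}(\theta)\le\epsilon,\qquad \mathcal L(\theta)\le\mathcal L(\theta^0)+\epsilon^2 .$$
The second requirement matters because $\theta=0$ is always stationary when $\sigma(0)=0$.

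**Cost Model**: *Work* counts real arithmetic operations, random draws and graph probes. A probe draws a uniform node, reads $(x_i^0,y_i,a_i)$, or draws a neighbor $j$ of $i$ with probability $A_{ij}/a_i$. For mean aggregation, adjacency lists support these probes directly. Projection onto $\Theta$ is assumed to cost $\operatorname{poly}(d)$.

*Constants* depend only on $K,B,\sigma,\phi$. They are available to the algorithm, as are the Taylor coefficients of $\sigma$ and $\phi$ at $0$. The notation $\tilde O$ hides a polynomial in $d$ and $\log(1/(\epsilon\delta))$, where $\delta$ is the failure probability.

**Lazy Updates**: We split the gradient into parts that vary at different speeds and refresh the slower parts less often.

**Definition 1.** Maps $h_0,\dots,h_J:\Theta\to\mathbb R^p$, with $J\ge1$, form a *$\nu$-ladder* if $\|\sum_jh_j-\nabla\mathcal L\|\le\nu$ on $\Theta$ and $h_j$ is $(2^{-j}/J)$-Lipschitz for every $j\ge1$.

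> **Algorithm 1: lazy descent.** For $t=0,1,\dots$:
> 1. For each $0\le j\le J$ such that $2^j$ divides $t$, set $u_j\leftarrow\theta^t$ and $g_j\leftarrow h_j(\theta^t)$.
> 2. Set $\theta^{t+1}=\Pi_\Theta(\theta^t-\eta\sum_jg_j)$.
> 3. Put $\Delta_t=\|\theta^{t+1}-\theta^t\|$ and $\beta_t=\frac1J\sum_{j=1}^J2^{-j}\|\theta^t-u_j\|$.
> 4. If $\Delta_t^2+\beta_t^2\le4\nu^2$, return $\theta^{t+1}$.

**Lemma 1.** *Suppose $\nabla\mathcal L$ is $H$-Lipschitz on $\Theta$. Set $\eta=1/(H+3)$ and $\nu=\epsilon/(4H+9)$. Given a $\nu$-ladder, Algorithm 1 returns an $\epsilon$-solution within $1+(\mathcal L(\theta^0)-\min_\Theta\mathcal L)/\nu^2$ iterations.*

If evaluating $h_j$ costs about $2^j$, all levels have the same amortized cost. Independent sampling needs about $4^j$ samples to reach accuracy $2^{-j}$, and sampled neighborhoods also introduce bias. The next two constructions address these problems.

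**Extrapolated Trees**: A random tree of height $0$ at node $i$ is a copy of $i$. A random tree of height $k$ and fan-out $m$ at $i$ is a copy of $i$ with $m$ independent subtrees of height $k-1$ and fan-out $m$. Their roots are drawn with probabilities $A_{ij}/a_i$. At a copy of $i$, the operator $\mathsf A$ is $a_i$ times the average over the children. Thus (1) defines a loss at the root of any tree of height $K$.

For an integer $n=O(\log(1/\epsilon))$, fixed in the appendix, put
$$m_l=\lceil n^4/l^2\rceil,\qquad \omega_l=\prod_{l'\ne l}\frac{m_l}{m_l-m_{l'}}\qquad(l,l'\in[n]).$$
A *sample* $\xi$ consists of a uniform $l\in[n]$ and a random tree of height $K$ and fan-out $m_l$ at a uniform node. It carries the signed weight $w_\xi=n\omega_l$. Functions of $\xi$ are evaluated at its root. Samples have polylogarithmic size, and the weights make their bias exponentially small in $n$.

**Thinning**: For $v$ in the unit ball of a Hilbert space, let $\Gamma(v)=\bigoplus_{q\ge0}2^{-(q+1)/2}v^{\otimes q}$. Then $\langle\Gamma(v),\Gamma(v')\rangle=1/(2-\langle v,v'\rangle)$. Define
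$$\Phi_0=x^0/B,\qquad\Phi_k=\Gamma(\mathsf A\Phi_{k-1}/B),\qquad\Phi(\xi)=\frac{w_\xi}{6nB}\,y_\xi\otimes\Gamma(\Phi_K(\xi)).$$
These vectors are never formed. Their inner products cost $\tilde O(1)$, by recursion over pairs of vertices of equal height. The following procedure has a parameter $\kappa\ge1$ and selects $2^j$ samples out of $4^j$.

> **Algorithm 2: Thin$(j)$.** If $j=0$, return one fresh sample. Otherwise:
> 1. Call Thin$(j-1)$ four times independently. Arrange the outputs in pairs $(\xi_r,\xi_r')$, $r\in[2^j]$.
> 2. Put $v_r=(\Phi(\xi_r)-\Phi(\xi_r'))/2$ and $V_0=0$.
> 3. For $r=1,\dots,2^j$: abort if $|\langle V_{r-1},v_r\rangle|>\kappa$. With probability $\frac12-\frac{\langle V_{r-1},v_r\rangle}{2\kappa}$, keep $\xi_r$ and set $V_r=V_{r-1}+v_r$. Otherwise keep $\xi'_r$ and set $V_r=V_{r-1}-v_r$.
> 4. Return the kept samples.

LOTT compresses samples once, builds a ladder from them, and runs Algorithm 1. Appendix A.6 gives the ladder based on thinning. Appendix A.7 gives a variant based on moment matching for fixed input dimension.

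**Theoretical Analysis**: The appendix states the following result formally and proves it.

**Theorem 1 (LOTT Convergence, Informal).** *With high probability, LOTT reaches $\operatorname{gap}^2=O(1/T)$ within $T$ iterations. Its total work is $T^{1+o(1)}$ for analytic networks and $\tilde O(T)$ for entire networks. In the worst case, every algorithm needs $\Omega(T)$ work to find a solution of this accuracy.*

## 4 Discussion and Future Work

For bounded analytic GCNs on large graphs, the worst-case cost exponent of finding a stationary point is 2. The result is asymptotic, and we make no claim about running times on benchmarks. The constants can grow as iterated exponentials in the depth, and the constant $\gamma$ in Theorem 2 can be very small.

We do not know whether the exponent 2 is attainable with polynomial dependence on $d_0$ for functions that are not entire, such as tanh. It also remains open whether it is attainable under Lipschitz derivatives alone.

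## Appendix A: Theoretical Proofs

### A.1 Proof of Lemma 1

Put $\Delta_t=0$ for $t<0$. Since cache $j$ is fewer than $2^j$ steps old,
$$\beta_t\le\frac1J\sum_{j=1}^J2^{-j}\sum_{l=1}^{2^j}\Delta_{t-l}.$$
The right side is a convex combination whose weights do not depend on $t$. Jensen's inequality therefore gives $\sum_{t<T}\beta_t^2\le\sum_{t<T}\Delta_t^2$ for every $T$.

Let $g=\sum_jg_j$ at time $t$. The ladder property gives $\|g-\nabla\mathcal L(\theta^t)\|\le\beta_t+\nu$. Projection gives $\langle g,\theta^{t+1}-\theta^t\rangle\le-\Delta_t^2/\eta$. By smoothness,
$$\mathcal L(\theta^{t+1})-\mathcal L(\theta^t)\le-3\Delta_t^2+(\beta_t+\nu)\Delta_t\le-2\Delta_t^2+\tfrac12\beta_t^2+\tfrac12\nu^2 .$$
Summing yields
$$\mathcal L(\theta^T)-\mathcal L(\theta^0)\le-\tfrac32\sum_{t<T}\Delta_t^2+\tfrac12T\nu^2.\tag2$$
If the stopping test fails for all $t<T$, then $\sum_{t<T}\Delta_t^2\ge2T\nu^2$. By (2), the loss has then fallen by at least $\frac52T\nu^2$. This proves the iteration bound.

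Suppose the test first succeeds at time $T$. Applying (2) at $T+1$ gives
$$\mathcal L(\theta^{T+1})-\mathcal L(\theta^0)\le-3T\nu^2+\tfrac12(T+1)\nu^2\le\epsilon^2.$$
The vector $-g-(\theta^{T+1}-\theta^T)/\eta$ lies in the normal cone at $\theta^{T+1}$. Since $\Delta_T,\beta_T\le2\nu$,
$$\operatorname{gap}(\theta^{T+1})\le(H+1/\eta)\Delta_T+\beta_T+\nu\le(4H+9)\nu=\epsilon.\qquad\square$$

### A.2 Statement of Convergence Guarantee

**Theorem 2 (LOTT Convergence).** *In the setting of Section 3, let $\epsilon,\delta\in(0,\frac12)$. With probability at least $1-\delta$, LOTT returns an $\epsilon$-solution after $O(\epsilon^{-2})$ iterations with a constant step length. Its total work, including the construction of the ladder, satisfies the following bounds.*

1. *For entire networks, the thinning variant uses $\tilde O(\epsilon^{-2})$.*
2. *For all analytic networks, the thinning variant uses $\tilde O(\epsilon^{-3+\gamma})$, where $\gamma>0$ is a constant independent of all widths.*
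3. *For all analytic networks and every $\tau>0$, the moment-matching variant uses $C_{\tau,d_0}\,\tilde O(\epsilon^{-2-\tau})$. The factor $C_{\tau,d_0}$ depends only on $\tau,d_0,K,B,\sigma,\phi$.*

**Theorem 3 (Lower Bound).** *Let $\sigma\not\equiv0$ be analytic, $K\ge1$ and $B\ge\max\{3,|\sigma(0)|\}$. Take all widths equal to one, the scalar squared loss, and $\Theta=\mathcal B$. There is a $\theta^0$ such that the following holds for all sufficiently small $\epsilon$. On any graph with row-stochastic $A$ and even $N\ge\epsilon^{-2}$, an algorithm that finds an $\epsilon$-solution with probability at least $2/3$ on every input must read $\Omega(\epsilon^{-2})$ labels in the worst case.*

The proof of Theorem 2 has four steps.

1. Approximate the loss by polynomials in $\theta$.
2. Show that extrapolated trees are exactly unbiased for these polynomials.
3. Express the polynomials as linear functions of $\Phi$ with controlled norm.
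4. Build a ladder and count the work.

The two concentration lemmas used in Step 4 are proved in A.9.

### A.3 Step 1: Polynomial Surrogates for the Loss

Inner products are extended bilinearly to complex vectors. Let
$$U_\rho=\{\theta+\zeta:\ \theta\in\mathcal B,\ \zeta\in\mathbb C^p,\ \|\zeta\|_{\rm op}<\rho\}.$$
Suppose $F$ is holomorphic on $U_\rho$, real on $\mathcal B$, and $|F|\le M$. Cauchy's estimates show that $F$ is $(2M/\rho)$-Lipschitz in $\|\cdot\|_{\rm op}$ on the convex set $U_{\rho/2}$. Since $\|\cdot\|_{\rm op}\le\|\cdot\|$, they also give
$$\|\nabla F\|\le M/\rho,\qquad\|\nabla^2F\|\le2M/\rho^2\qquad\text{on }\mathcal B.\tag3$$

A *site* $u$ is a node of the graph or the root of a tree of height $K$. Let $\ell_q(\theta;u)$ be the coefficient of $t^q$ in the Taylor series of $\ell(t\theta;u)$ at $t=0$. It is a homogeneous polynomial of degree $q$ in $\theta$.

**Lemma 2.** *There are constants $\rho\in(0,1]$, $M\ge1$, $c>0$ and numbers $\lambda_{s,q}\in[0,1]$ with the following property. At every site, $\ell$ extends holomorphically to $U_\rho$, and the polynomials $P_s=\sum_{q<s}\lambda_{s,q}\ell_q$ satisfy*
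$$|\ell|\le M,\qquad|\ell-P_s|\le Me^{-cs}\qquad\text{on }U_\rho,\text{ for all }s\ge1 .$$

*Proof.* Consider real $\theta$ with $\|\theta\|_{\rm op}\le2B$. All embeddings, pre-activations and predictions have norm at most a constant $R$. This follows by induction over the layers from
$$\|\sigma(v)\|\le B+\|v\|\max_{|t|\le\|v\|}|\sigma'(t)|.$$
By compactness, $\sigma$ and $\phi$ have bounded, Lipschitz, holomorphic extensions to complex neighborhoods of the real balls of radius $R$.

Perturb $\theta$ by a complex $\zeta$ with $\|\zeta\|_{\rm op}\le1$. If the embeddings of one layer move by at most $e$, then the next pre-activations or predictions move by at most $(2B+1)Be+BR\|\zeta\|_{\rm op}$. By induction there is a constant $\rho_1\in(0,1]$ such that all of them stay in those neighborhoods when $\|\zeta\|_{\rm op}<\rho_1$. Hence $\ell$ is holomorphic, and bounded by a constant $M_1$, on the set $U'$ of all such points $\theta+\zeta$.

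Put $\rho=\rho_1/4$, $\alpha=\rho_1/(4B)$ and $\psi(z)=-\alpha\log(1-z)$. Choose $0<z_1<z_2<1$ with $\psi(z_1)=1$ and $\psi(z_2)=2$. The Taylor coefficients of $\psi$ are nonnegative. For $|z|\le z_2$ we therefore have $|\psi(z)|\le2$, and also $|\operatorname{Im}\psi(z)|\le\pi\alpha/2<2\alpha$. Because $2\alpha B+2\rho=\rho_1$, it follows that $\psi(z)\theta\in U'$ for every $\theta\in U_\rho$.

Truncate the Taylor series of $z\mapsto\ell(\psi(z)\theta;u)$ to degrees below $s$ and evaluate it at $z_1$. By Cauchy's estimates, the result differs from $\ell(\theta;u)$ by at most
$$M_1\frac{(z_1/z_2)^s}{1-z_1/z_2}.$$
Near $z=0$ the function equals $\sum_q\ell_q\,\psi(z)^q$, and $\psi(0)=0$. So the result is $\sum_{q<s}\lambda_{s,q}\ell_q$, where $\lambda_{s,q}$ is the truncated series of $\psi^q$ evaluated at $z_1$. This number lies between $0$ and $\psi(z_1)^q=1$. $\square$

By (3), we may take $H=2M/\rho^2$. From now on, set
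$$\nu=\frac{\epsilon}{4H+9},\qquad n=\Big\lceil\frac1c\log\frac{2M}{\rho\nu}\Big\rceil,\qquad\mathcal L_n=\frac1N\sum_iP_n(\cdot\,;i).$$
Lemma 2 and (3) give
$$\|\nabla\mathcal L_n-\nabla\mathcal L\|\le\nu/2\quad\text{on }\mathcal B.\tag4$$
We cap Algorithm 1 at $1+2M/\nu^2$ iterations. By Lemma 1, this does not affect a run with a valid ladder.

For $s\le n$, one gradient $\nabla P_s(\theta;\xi)$ costs $\tilde O(1)$. To compute it, evaluate (1) on the tree with weights $t\theta$, using power series modulo $t^s$. This yields $\ell_0,\dots,\ell_{s-1}$. Then back-propagate through that computation.

### A.4 Step 2: Removing the Bias of Neighborhood Sampling

Define *monomials* recursively. The monomials of level $0$ are the $d_0$ feature coordinates, each of degree $0$. A monomial of level $k\ge1$ is a formal product
$$f=\prod_{r=1}^q\mathsf Af_r,\qquad\deg f=q+\sum_r\deg f_r,$$
over a finite, possibly empty, multiset of monomials of level $k-1$. At each level $k\ge1$, products of monomials are monomials and degrees add.

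With weights $t\theta$, every application of $\mathsf A$ in (1) comes with a factor $t$. By induction on $k$, the coefficient of $t^q$ in $x^k$ is a linear combination of level-$k$ monomials of degree at most $q$. Its coefficients do not depend on the site. Expanding $\phi$ in the same way gives
$$P_n(\theta;u)=\sum_{f\text{ of level }K,\ \deg f<n}f(u)\,\langle y_u,\chi_f(\theta)\rangle,\tag5$$
where the polynomial maps $\chi_f$ do not depend on $u$.

**Lemma 3.** *Every sample has $|w_\xi|\le6n$, and $\mathbb E[w_\xi P_n(\theta;\xi)]=\mathcal L_n(\theta)$.*

*Proof.* Put $\bar m_l=n^4/l^2$. Then
$$\prod_{l'\ne l}\frac{\bar m_l}{|\bar m_l-\bar m_{l'}|}=\prod_{l'\ne l}\frac{l'^2}{|l'^2-l^2|}=\frac{2\,(n!)^2}{(n-l)!\,(n+l)!}\le2 .$$
Also $\bar m_l\ge n^2$ and $|\bar m_l-\bar m_{l'}|\ge2n$ for $l\ne l'$. So the $m_l$ are distinct, and rounding multiplies the product by at most
$$\Big(\frac{1+n^{-2}}{1-1/(2n)}\Big)^{n-1}\le2e^{1/4}<3.$$
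Hence $|\omega_l|\le6$.

Let $\mathbb E_i^m f$ be the mean of a level-$k$ monomial $f$ on a random tree of height $k$ and fan-out $m$ at $i$. We claim that $\mathbb E_i^mf$ is a polynomial in $1/m$, of degree at most $\deg f$, with constant term $f(i)$.

For $k=0$ this is clear. For $f=\prod_{r=1}^q\mathsf Af_r$, expand the product and group the factors according to the child at which they are evaluated. Independence of the subtrees gives
$$\mathbb E_i^mf=a_i^q\sum_\pi\frac{m(m-1)\cdots(m-|\pi|+1)}{m^q}\prod_{S\in\pi}\ \sum_j\frac{A_{ij}}{a_i}\,\mathbb E_j^m\prod_{r\in S}f_r ,$$
where $\pi$ ranges over the set partitions of $[q]$.

The first fraction is a polynomial in $1/m$ of degree at most $q$. Its constant term is $1$ for the partition into singletons and $0$ otherwise. Each inner expectation is a polynomial in $1/m$ of degree at most $\sum_{r\in S}\deg f_r$. This holds by induction if $k>1$, and because it does not depend on $m$ if $k=1$. The total degree is therefore at most $\deg f$, and the constant term is $\prod_r\sum_jA_{ij}f_r(j)=f(i)$. This proves the claim.

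The $\omega_l$ are the Lagrange weights for evaluation at $0$ from the $n$ nodes $1/m_l$. Thus $\sum_l\omega_l\mathbb E_i^{m_l}f=f(i)$ whenever $\deg f<n$. Substitute this into (5) and average over $i$. $\square$

Since $\Gamma$ maps unit balls into unit balls, Lemma 3 also gives $\|\Phi(\xi)\|\le1$.

### A.5 Step 3: A Width-Independent Kernel Norm

**Lemma 4.** *There are constants $\Lambda$ and $b\ge0$, with $b=0$ for entire networks, such that the following holds. For every $s\ge1$ and $\theta\in U_\rho$ there is a complex vector $\Psi$ with $\|\Psi\|\le\Lambda nse^{bs}$ and*
$$w_\xi P_s(\theta;\xi)=\langle\Psi,\Phi(\xi)\rangle\quad\text{for all samples }\xi .$$

*Proof.* Let $\sigma_q$ be the Taylor coefficients of $\sigma$ at $0$. Write the Taylor series of $\phi$ as $\sum_qT_qz^{\otimes q}$. Here $T_q$ sends one basis tensor representing each degree-$q$ term to the coefficient of that term, and sends all other basis tensors to zero. Put
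$$\bar\sigma(t)=\sqrt2B+\sum_{q\ge1}2^{(q+1)/2}|\sigma_q|t^q,\qquad\bar\phi(t)=\sum_{q\ge0}2^{(q+1)/2}\|T_q\|t^q .$$
Both series converge near $0$. For entire networks they converge everywhere.

Suppose $z=Qv$, where $\|v\|\le1$ and the linear map $Q$ has norm at most $t$, with $\bar\sigma(t)<\infty$. Applying the Taylor series of $\sigma$ to the coordinates of $z$ gives $Q'\Gamma(v)$, where $Q'$ acts on the $q$-th summand as
$$2^{(q+1)/2}\sigma_q\operatorname{diag}_qQ^{\otimes q}.$$
For $q\ge1$, the map $\operatorname{diag}_q$ extracts the diagonal of a tensor and has norm one. For $q=0$ it sends $1$ to the all-ones vector, and $\sqrt d\,|\sigma_0|\le B$. Hence $\|Q'\|\le\bar\sigma(t)$. The same argument with $T_q$ in place of $\sigma_q\operatorname{diag}_q$ handles $\phi$, with the bound $\bar\phi(t)$.

For a radius $r\in(0,2B]$, define $R_0=B$ and $R_k=\bar\sigma(rBR_{k-1})$. Choose a constant $r$ for which all $R_k$ and $\bar\phi(rR_K)$ are finite. Every sufficiently small $r$ works, since it gives $R_k\le2B$. For entire networks, take $r=2B$.

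Evaluate the network using these Taylor series. For $\|\theta\|_{\rm op}<r$, induction gives $x^k=Q_k(\theta)\Phi_k$ with $\|Q_k(\theta)\|\le R_k$. The loss becomes
$$\langle y_\xi,Q_{K+1}(\theta)\Gamma(\Phi_K(\xi))\rangle,\qquad\|Q_{K+1}(\theta)\|_{\rm HS}\le\sqrt{C'}\,\bar\phi(rR_K).$$
The maps $Q_k$ do not depend on $\xi$, and they are holomorphic in $\theta$ by uniform convergence.

This expression agrees with $\ell(\theta;\xi)$ near $\theta=0$, so the two have the same homogeneous components. By Cauchy's estimate, the degree-$q$ component of $Q_{K+1}$ has Hilbert–Schmidt norm $O((\|\theta\|_{\rm op}/r)^q)$ for every $\theta$. Thus
$$w_\xi\ell_q(\theta;\xi)=\langle\Psi_q,\Phi(\xi)\rangle,\qquad\|\Psi_q\|\le\Lambda n\,(\|\theta\|_{\rm op}/r)^q .$$
On $U_\rho$ we have $\|\theta\|_{\rm op}\le2B$. Take $b=\log(2B/r)$ and $\Psi=\sum_{q<s}\lambda_{s,q}\Psi_q$. $\square$

### A.6 Step 4 (i): Convergence Guarantee (Thinning)

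We use thinned samples for the part of the loss with controlled kernel norm, and independent samples for the small remainder. Set
$$J=\lceil\log_2(1/\nu)\rceil,\qquad s=\Big\lceil\frac{\log(1/\nu)}{2(b+c)}\Big\rceil\le n,\qquad\delta'=\frac{\delta}{3(J+1)} .$$
Let $G\ge1$ be chosen below. For $0\le j\le J$, let $q_j$ be the least power of two that is at least $Ge^{bs}2^j$, and let $q_j'=\lceil G^2e^{-2cs}4^j\rceil$.

Take $\kappa=2\log(2q_J^2/\delta')$. Let $S_j$ be the output of Thin$(\log_2q_j)$, and let $S_j'$ consist of $q_j'$ independent samples. If any call aborts, return $\theta^0$. Otherwise define
$$F_j=\frac1{q_j}\sum_{\xi\in S_j}w_\xi P_s(\cdot\,;\xi)+\frac1{q'_j}\sum_{\xi\in S'_j}w_\xi(P_n-P_s)(\cdot\,;\xi),$$
and set $h_0=\nabla F_0$ and $h_j=\nabla F_j-\nabla F_{j-1}$ for $j\ge1$.

**The ladder property.** By Lemma 3, $F_j-\mathcal L_n$ is the sum of the deviations of the two averages from the corresponding means under the sampling law. We apply Lemma 6 to each deviation.

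- For the first, Lemmas 4 and 5 verify its hypotheses with
$$\varsigma=\Lambda nse^{bs}\sqrt{\kappa(1+\log_2q_j)}\,/q_j,\qquad Y=2q_j.$$
The probability of an abort is at most $\delta'$.
- For the second, the summands are bounded by $12nMe^{-cs}$ on $U_\rho$. Hoeffding's inequality, applied to real and imaginary parts, verifies the hypotheses with
$$\varsigma=12nMe^{-cs}/\sqrt{q_j'},\qquad Y=2\sqrt{q_j'}.$$

By a union bound, with probability at least $1-\delta$, the gradient and Hessian of every $F_j-\mathcal L_n$ are bounded throughout $\mathcal B$ by
$$O\Big(2^{-j}G^{-1}\sqrt p\,\log^4\frac{G}{\nu\delta}\Big).$$
Since $p=O(d^2)$, a choice $G=\tilde O(1)$ makes this at most $2^{-j}/(3J)$.

On this event, $h_j$ has Lipschitz constant at most $(2^{-j}+2^{1-j})/(3J)=2^{-j}/J$ for $j\ge1$. By (4), $\sum_jh_j=\nabla F_J$ is within $\nu/3+\nu/2$ of $\nabla\mathcal L$. The maps therefore form a $\nu$-ladder, and Lemma 1 applies. These bounds are uniform in $\theta$, so it does not matter that the iterates depend on the samples.

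**The work.** By Lemma 5, building all the sets costs $\tilde O(q_J^2+q_J')=\tilde O(e^{2bs}\nu^{-2})$. Level $j$ is refreshed $O(\nu^{-2}2^{-j})$ times. Each refresh costs $\tilde O(e^{bs}2^j+e^{-2cs}4^j)$. The total is
$$\tilde O\big(e^{2bs}\nu^{-2}+e^{-2cs}\nu^{-3}\big)=\tilde O(\nu^{-3+\gamma}),\qquad\gamma=\frac c{b+c}.$$
This proves part 2 of Theorem 2. For entire networks $b=0$, so $\gamma=1$, which proves part 1. $\square$

### A.7 Step 4 (ii): Convergence Guarantee (Moment Matching)

We first show that there are few monomials. For $z\in(0,1)$, let $Z_k(z)=\sum_fz^{\deg f}$, where the sum is over level $k$. Then $Z_0=d_0$. Counting multisets gives
$$Z_k(z)=\prod_{f\text{ of level }k-1}\frac1{1-z^{1+\deg f}}\le\exp\Big(\frac{Z_{k-1}(z)}{1-z}\Big)<\infty .$$
Let $D$ be the number of monomials of level at most $K$ and degree below $n$. Then $D\le z^{-n}\sum_{k\le K}Z_k(z)$ for every $z\in(0,1)$. Since $n=O(\log(1/\epsilon))$, choosing $z$ close enough to $1$ gives $D^3\le C_{\tau,d_0}\,\epsilon^{-\tau}$. The hidden widths play no role in this count.

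Draw $\tilde O(\nu^{-2})$ independent samples, and let $F$ be the average of $w_\xi P_n(\cdot\,;\xi)$ over them. The summands are bounded by $12nM$ on $U_\rho$. Hoeffding's inequality and Lemmas 3 and 6 give $\|\nabla F-\nabla\mathcal L_n\|\le\nu/2$ on $\mathcal B$ with probability at least $1-\delta$. By (4), $h_0=\nabla F$ and $h_1=0$ then form a $\nu$-ladder with $J=1$.

It remains to make $\nabla F$ cheap to evaluate. By (5), $F$ depends on the samples only through the average of the vectors $(w_\xi f(\xi)y_\xi)_f$. These have dimension at most $C'D$. Each can be computed in $\tilde O(D)$ operations by evaluating the monomials from the leaves upward.

Insert the samples one at a time with their uniform averaging coefficients. Whenever $C'D+2$ samples have positive coefficients, find an affine dependence among their vectors by Gaussian elimination. Move the coefficients along this dependence until one of them first vanishes. This step costs $O(D^3)$ and leaves the weighted sum of the vectors unchanged.

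At the end, $F$ is represented exactly by at most $C'D+1$ samples. Each iteration of Algorithm 1 then costs $\tilde O(D)$. The total work is $\tilde O(D^3\nu^{-2})$, which proves part 3 of Theorem 2. $\square$

### A.8 Proof of the Lower Bound

Give every node the feature $1$. All nodes then share one embedding $x^K(\theta)$ and one prediction $\hat y(\theta)=W^{K+1}x^K(\theta)$. The zeros of $\sigma$ are isolated, so we can choose $\theta^0\in\mathcal B$ layer by layer such that $\hat y_0:=\hat y(\theta^0)\in(0,1]$.

Put $C_0=2+4B/\hat y_0$. Choose $\mu\in[C_0\epsilon,(C_0+1)\epsilon]$ such that $\mu N/2$ is an integer. For small $\epsilon$ this is possible and $\mu\le1/4$.

Under hypothesis $\pm$, a uniformly random set of $(1\pm\mu)N/2$ nodes has target $\hat y_0+1$. The other nodes have target $\hat y_0-1$. The label vectors have norm at most $3$, and the objectives are
$$\mathcal L_\pm=\tfrac12(\hat y-\hat y_0\mp\mu)^2+\tfrac12(1-\mu^2).$$

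**No point solves both problems.** Suppose $\theta$ is an $\epsilon$-solution for both. Adding the two loss conditions gives $(\hat y-\hat y_0)^2\le2\epsilon^2$. For small $\epsilon$ this implies $\hat y\ge\hat y_0/2$, and hence $|x^K|\ge\hat y_0/(2B)$. Moving $W^{K+1}$ toward zero is a feasible direction. Along it, $\mathcal L_-$ decreases at the rate
$$(\hat y-\hat y_0+\mu)\,|x^K|\ge(\mu-\sqrt2\epsilon)\frac{\hat y_0}{2B}\ge2\epsilon .$$
Normal vectors have nonpositive inner product with feasible directions. So the gap for $\mathcal L_-$ is at least $2\epsilon$, a contradiction.

**Telling the problems apart is expensive.** Since the solution sets are disjoint, the two output distributions of a successful algorithm have total variation distance at least $1/3$.

Suppose the algorithm reads at most $q\le N/8$ labels. Given any history, a new node has the larger target with probability in $[\frac14,\frac34]$ under either hypothesis. These two probabilities differ by at most $2\mu$. Each read therefore adds at most $(2\mu)^2\cdot\frac{16}{3}\le22\mu^2$ to the Kullback–Leibler divergence. Pinsker's inequality forces $22q\mu^2\ge2/9$.

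Hence the algorithm must read at least $\min\{N/8,\,1/(99\mu^2)\}=\Omega(\epsilon^{-2})$ labels. This proves Theorem 3. $\square$

### A.9 Generic Concentration Results

The first lemma is a form of the guarantees of Dwivedi and Mackey (2021) and Shetty et al. (2022). We include a proof for completeness.

**Lemma 5.** *Thin$(j)$ draws at most $4^j$ samples and evaluates $O(j4^j)$ inner products. It aborts with probability at most $2\cdot4^je^{-\kappa/2}$. Let $\mathcal E$ be the event that it does not abort, and let $E_j$ be the average of $\Phi$ over its output minus $\mathbb E\Phi$. For every fixed complex $\Psi$ and $x>0$,*
$$\Pr\Big[\mathcal E,\ |\langle\Psi,E_j\rangle|>x\,\|\Psi\|\,2^{-j}\sqrt{\kappa(j+1)}\Big]\le4e^{-x^2/4}.$$

*Proof.* There are $4^{j-i}$ calls at level $i\ge1$. Each makes at most $2^i$ choices and evaluates $O(4^i)$ inner products. This gives the cost bounds, and shows that there are at most $4^j$ choices in total.

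Condition on the input pairs of one call. Given the past, the sign chosen at step $r$ has mean $-\langle V_{r-1},v_r\rangle/\kappa$. For a real vector $u$, Hoeffding's lemma bounds the conditional mean of $e^{\langle u,V_r\rangle}$ by
$$\exp\big(\langle u',V_{r-1}\rangle+\tfrac12\langle u,v_r\rangle^2\big),\qquad u'=u-\langle u,v_r\rangle v_r/\kappa .$$
Since $\|v_r\|^2\le1\le\kappa$, we have $\kappa\|u'\|^2\le\kappa\|u\|^2-\langle u,v_r\rangle^2$. By induction on $r$,
$$\mathbb E\big[e^{\langle u,V_r\rangle};\ \text{no abort through step }r\big]\le e^{\kappa\|u\|^2/2}.\tag6$$
Taking $u=\pm v_{r+1}$ and applying Markov's inequality shows that each choice causes an abort with probability at most $2e^{-\kappa/2}$. A union bound gives the abort probability.

The error $E_j$ is the average of four independent copies of $E_{j-1}$, plus $2^{-j}V_{2^j}$. By (6),
$$\mathbb E\big[e^{\langle u,E_j\rangle};\mathcal E\big]\le e^{s_j\|u\|^2/2},\qquad s_j=s_{j-1}/4+\kappa4^{-j}.$$
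Hoeffding's lemma allows $s_0=1$, so $s_j\le\kappa(j+1)4^{-j}$. Apply Chernoff's bound to the real and imaginary parts of $\Psi$. $\square$

**Lemma 6.** *Let $\mathcal E$ be an event on which $F$ is a random holomorphic function on $U_\rho$ that is real on $\mathcal B$. Let $\varsigma>0$, $Y\ge1$ and $\delta'\in(0,\frac12)$. Suppose that $|F|\le Y\varsigma$ on $\mathcal E$, and that*
$$\Pr[\mathcal E,\ |F(\theta)|>x\varsigma]\le4e^{-x^2/4}\qquad\text{for all }\theta\in U_\rho,\ x>0 .$$
*Then on $\mathcal E$, apart from an event of probability at most $\delta'$,*
$$\sup_{\mathcal B}\big(\|\nabla F\|+\|\nabla^2F\|\big)=O\Big(\varsigma\sqrt{p\log(2Y/\delta')}\Big).$$

*Proof.* The set $U_{\rho/2}$ lies in a ball of radius $2B$ in a normed space of real dimension $2p$. It therefore has a $(1/Y)$-net in $\|\cdot\|_{\rm op}$ with at most $(1+4BY)^{2p}$ points. By a union bound, $|F|=O(\varsigma\sqrt{p\log(2Y/\delta')})$ on the net, apart from an event of probability $\delta'$.

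On $\mathcal E$, the function $F$ is $(2Y\varsigma/\rho)$-Lipschitz on $U_{\rho/2}$. The bound on the net thus extends to all of $U_{\rho/2}$ with an additional term $2\varsigma/\rho$. Now apply (3) with $\rho/2$ in place of $\rho$. $\square$
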